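# The computational complexity of a class of mixed variational inequalities with global error bounds: UEOPL-completeness, already in the plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mixed variational inequality $GSMVIP(T,g,\varphi)$ has global error bounds when $T$ and $g$ are Lipschitz and $T$ is $g$-strongly monotone. We determine how hard it is to compute a solution in $\mathbb R^n$ under these hypotheses. We assume in addition that the Jacobians are Lipschitz, that values and Jacobians are given by a circuit, and that $\varphi$ is polyhedral. With the constants written in binary, the problem is complete for the class UEOPL, and the reductions preserve promises. Hardness holds already for $n=2$, $T=g$ and $\varphi=0$, that is, for inverting a diffeomorphism of the plane. The hard instances have exponentially large constants. With the constants written in unary, we solve the problem in polynomial time without using $g^{-1}$.

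**Keywords:** variational inequality; gap functions; error bounds; bi-Lipschitz inversion; UEOPL

**Mathematics Subject Classification:** 47J20, 90C33, 68Q17

## INTRODUCTION

Let $\mathbb R^n$ carry the Euclidean inner product and norm. Let $T$ assign a nonempty compact subset of $\mathbb R^n$ to each point, let $g:\mathbb R^n\to\mathbb R^n$, and let $\varphi$ be proper, convex and lower semicontinuous. The problem $GSMVIP(T,g,\varphi)$ asks for $u$ and $w\in T(u)$ with

$$\langle w,v-g(u)\rangle+\varphi(v)-\varphi(g(u))\ge 0\quad\text{for all }v\in\mathbb R^n. \tag{1.1}$$

Three special cases are familiar.

(1) For $g=I$, it is the mixed variational inequality.

(2) For $T=I$, it is the inverse mixed variational inequality.

(3) For $T=g$ and $\varphi=0$, it is the equation $g(u)=0$.

In [1], Zhang, Gong, Li and Zhou assume that $T$ and $g$ are Lipschitz and that, for some $\delta>0$,

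$$\langle w-w',g(u)-g(u')\rangle\ge\delta\|u-u'\|^2,\qquad w\in T(u),\ w'\in T(u'). \tag{1.2}$$

They derive global error bounds from a gap function and a $D$-gap function. The single-valued case is due to Solodov [2]. The algorithms of [1] need more than this. Their convergence theorems impose further restrictions on the constants, and each step of the algorithm they analyse evaluates $g^{-1}$. We ask whether the hypotheses behind the error bounds suffice for efficient computation.

For ordinary monotone variational inequalities, the ellipsoid method has a cost polynomial in the logarithms of the constants [3]. For (1.1), the answer is governed by the class UEOPL of Fearnley, Gordon, Mehta and Savani [4]. This subclass of PPAD ∩ PLS describes search along a single path with an increasing potential. It contains the P-matrix linear complementarity problem and fixed points of piecewise linear contractions. The complete problems that we know of are variants of its defining problem and One-Permutation Discrete Contraction, both combinatorial. The question of further natural complete problems is raised in [4].

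**Main Theorem.** *Consider the problem of approximately solving (1.1), or else exhibiting a violation of the hypotheses, in the setting of Definition 2.2. There $T$ and $g$ are Lipschitz with Lipschitz Jacobians, satisfy (1.2) and are given by a circuit, $\varphi$ is polyhedral, and the constants are written in binary. This problem is UEOPL-complete. It remains complete for $n=2$, $T=g$, $\varphi=0$. Both reductions preserve the promise that the hypotheses hold.*

In two dimensions, Brouwer's theorem is complete for PPAD [5] and gradient descent is complete for PPAD ∩ PLS [6]. The Main Theorem gives the inversion of a diffeomorphism the same role for UEOPL. The closest earlier result on inversion is that of Ko [7, Chapter 4]: unless P = UP, some polynomial-time injection of the square, whose inverse has a polynomial modulus of continuity, cannot be inverted in polynomial time. See also [8]. Those results do not identify a class for which inversion is complete.

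The usual method of drawing a hidden path in the plane does not suffice here. A homeomorphism that drags the end of the path to its beginning must send points to the middle of the path, and the middle cannot be computed. We use a recursion in which two maps each reveal half of the path, and a third map is evaluated with their help. The halving follows Bennett's pebbling [9], which is applied to verifiable lines in [4, 10, 11]. For membership we combine continuation [12], Josephy's Newton step [13] and the standard device of shifted grids [14].

Our results have two limits. Membership is proved only for differentiable data and polyhedral $\varphi$. Hardness is proved only for ill-conditioned instances.

## 2. Definitions and assumptions

Matrices carry the operator norm, and $\|\cdot\|_\infty$ is the maximum norm. We first note that set-valuedness plays no role in $\mathbb R^n$. The argument is the usual one for lower semicontinuous monotone operators [15].

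**Lemma 2.1** *If $g$ is Lipschitz, $T$ is $L$-Lipschitz in the Hausdorff metric and (1.2) holds, then $g$ is a homeomorphism and $T$ is single-valued.*

**Proof:** In (1.2), choose $w'$ with $\|w-w'\|\le L\|u-u'\|$. This gives $L\|g(u)-g(u')\|\ge\delta\|u-u'\|$. So $g$ is injective with closed range, and it is onto by invariance of domain.

Let $w,w'\in T(u)$ and $u_t=g^{-1}(g(u)+t(w-w'))$ for $t>0$. Choose $w_t\in T(u_t)$ with $w_t\to w'$ as $t\to0$. By (1.2), $\langle w_t-w,w-w'\rangle\ge0$. In the limit, $w=w'$. ∎

Let $J_\varphi=(I+\partial\varphi)^{-1}$ and put

$$\mathcal R(a,b)=a-J_\varphi(a-b),\qquad R(u)=\mathcal R(g(u),T(u)).$$

Then $y=\mathcal R(a,b)$ if and only if $y-b\in\partial\varphi(a-y)$. Hence the solutions of (1.1) are the zeros of $R$. This is the residual in [1, Theorem 3.1] for $\alpha=1$ and the kernel $\frac12\|u-v\|^2$.

**Definition 2.1** [4] An instance of UniqueEOPL consists of circuits $\mathsf S,\mathsf P:\{0,1\}^d\to\{0,1\}^d$ and $\mathsf V:\{0,1\}^d\to\{0,\dots,2^K-1\}$, with $\mathsf P(0)=0\ne\mathsf S(0)$ and $\mathsf V(0)=0$. An answer is any of the following.

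- (U1) $x$ with $\mathsf P(\mathsf S(x))\ne x$.
- (UV1) $x$ with $x\neq\mathsf S(x)$, $\mathsf P(\mathsf S(x))=x$ and $\mathsf V(\mathsf S(x))\le\mathsf V(x)$.
- (UV2) $x\ne0$ with $\mathsf S(\mathsf P(x))\ne x$.
- (UV3) $x\ne y$ with $x\ne\mathsf S(x)$, $y\ne\mathsf S(y)$, and either $\mathsf V(x)=\mathsf V(y)$ or $\mathsf V(x)<\mathsf V(y)<\mathsf V(\mathsf S(x))$.

UEOPL is the class of search problems that reduce to this one in polynomial time. The promise version assumes that all answers are of type (U1).

**Definition 2.2** An instance of GSMVIP consists of the following data.

- An integer $\kappa\ge\max\{100,n+1\}$, written in binary.
- A proper polyhedral $\varphi$, given by rational linear inequalities for its epigraph.
- A Boolean circuit that outputs rational vectors $g(u),T(u)$ and rational matrices $g'(u),T'(u)$ at each point of the grid
$$\mathbb G=\{u\in\eta\mathbb Z^n:\|u\|_\infty\le\kappa^4\},\qquad\eta=\kappa^{-15}.$$

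We require $\|R(0)\|\le\kappa$. An answer is either a point $u\in\mathbb G$ with $\|R(u)\|\le\kappa^{-10}$, or a *violation*. A violation is a pair $u,v\in\mathbb G$, possibly equal, at which one of the following fails for some $f\in\{g,T\}$.

- (H1) $\langle T(u)-T(v),g(u)-g(v)\rangle\ge\kappa^{-1}\|u-v\|^2$ and $\|f(u)-f(v)\|\le\kappa\|u-v\|$.
- (H2) $\langle T'(u)x,g'(u)x\rangle\ge\kappa^{-1}\|x\|^2$ for all $x$, and $\|f'(u)\|\le\kappa$.
- (H3) $\|f(v)-f(u)-f'(u)(v-u)\|\le\kappa\|v-u\|^2$ and $\|f'(v)-f'(u)\|\le\kappa\|v-u\|$.

These conditions can be tested in polynomial time. A subset of $\mathbb G$ is *consistent* if it contains no violation.

**Definition 2.3** An instance is *regular* if its values lie within $\eta^2$, and its matrices within $\eta$, of the values and Jacobians of two $C^1$ maps on $\mathbb R^n$. These maps must satisfy (H1) everywhere with $\kappa/4$ in place of $\kappa$, and have $(\kappa/4)$-Lipschitz Jacobians.

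**Lemma 2.2** *A regular instance has no violation.*

**Proof:** The exact maps satisfy (H2) and (H3) with $\kappa/4$, by differentiation and integration. Distinct grid points satisfy $t=\|u-v\|\ge\eta$. Rounding therefore changes a difference of values by at most $2\eta t$, a Taylor remainder by at most $3t^2$, and a difference of Jacobians by at most $2t$. It changes a single Jacobian by at most $\eta$. Since $\kappa\ge100$ and $\eta=\kappa^{-15}$, the factor $4$ absorbs these changes. ∎

**Remark 2.1** The hypotheses weaken as $\kappa$ grows. So using one parameter for all the constants and for the accuracy loses nothing.

## 3. The error bounds and the linearization of $GSMVIP(T,g,\varphi)$

**Lemma 3.1** *Let $\Delta a=a-a'$, $\Delta b=b-b'$ and $\Delta\mathcal R=\mathcal R(a,b)-\mathcal R(a',b')$. Then*

$$\|\Delta\mathcal R\|\le\|\Delta a\|+\|\Delta b\|,\qquad\langle\Delta a,\Delta b\rangle\le\|\Delta\mathcal R\|\,(\|\Delta a\|+\|\Delta b\|).$$

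**Proof:** We have $\mathcal R(a,b)=\frac12(a+b)+\frac12(I-2J_\varphi)(a-b)$, and $I-2J_\varphi$ is nonexpansive. This gives the first inequality. Monotonicity of $\partial\varphi$ gives $\langle\Delta\mathcal R-\Delta b,\Delta a-\Delta\mathcal R\rangle\ge0$. Expanding this gives the second. ∎

Consequently, every pair that satisfies (H1) satisfies the error bound

$$\frac{\|u-v\|}{2\kappa^2}\le\|R(u)-R(v)\|\le2\kappa\|u-v\|. \tag{3.1}$$

For a regular instance, the exact residual is thus a bi-Lipschitz map of $\mathbb R^n$, and so a bijection. The exact solution is unique, and every answer lies within $\kappa^{-7}$ of it.

For $u\in\mathbb G$ and $f\in\{g,T\}$, put $f_u(x)=f(u)+f'(u)(x-u)$ and $R_u(x)=\mathcal R(g_u(x),T_u(x))$.

**Lemma 3.2** *If (H2) holds at $u$, then $R_u$ is a bijection of $\mathbb R^n$ that satisfies (3.1) for all pairs of points. For rational $y$, the point $N(u,y)=R_u^{-1}(y)$ can be computed exactly in polynomial time. So can $J_\varphi(y)$.*

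**Proof:** The bounds follow from (H2) and Lemma 3.1. By (H2), $g'(u)$ is invertible and $A=T'(u)g'(u)^{-1}$ is positive definite, though not necessarily symmetric. The substitution $v=g_u(x)-y$ turns $R_u(x)=y$ into

$$0\in Av+q+\partial\varphi(v)$$

with $q$ rational. This strongly monotone inclusion has exactly one solution.

Write the epigraph of $\varphi$ as $\{(v,t):Bv+t\,b\ge e\}$. By linear programming duality, $v$ is the solution if and only if some $t,\lambda$ satisfy

$$Bv+t\,b\ge e,\quad\lambda\ge0,\quad B^\top\lambda=Av+q,\quad\langle b,\lambda\rangle=1 \tag{3.2}$$

and $\langle\lambda,Bv+t\,b-e\rangle=0$. On the polyhedron (3.2), this last expression is nonnegative and equals the convex quadratic function $\langle Av+q,v\rangle+t-\langle e,\lambda\rangle$. A rational convex quadratic program can be solved exactly in polynomial time [16]. The case $A=I$, $q=-y$ gives $J_\varphi(y)$. ∎

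Call $u\in\mathbb G$ *close to* $y$ if $\|R(u)-y\|\le\kappa^3\eta$.

**Theorem 3.1** *If $\{u,v\}$ is consistent and both points are close to $y$, then*

$$\|N(u,y)-u\|\le2\kappa^5\eta,\qquad\|N(u,y)-N(v,y)\|\le\eta/8.$$

**Proof:** The first bound follows from Lemma 3.2, because $R_u(u)=R(u)$. By (3.1), $\|u-v\|\le4\kappa^5\eta$.

Put $x=N(v,y)$, so that $\|x-v\|\le2\kappa^5\eta$. For $f\in\{g,T\}$,

$$f_u(x)-f_v(x)=\big(f_u(v)-f(v)\big)+\big(f'(u)-f'(v)\big)(x-v).$$

By (H3), this vector has norm at most $24\kappa^{11}\eta^2$. Lemma 3.1 gives $\|R_u(x)-y\|\le48\kappa^{11}\eta^2$. Hence

$$\|N(u,y)-x\|\le96\kappa^{13}\eta^2=96\kappa^{-2}\eta\le\eta/8.\qquad∎$$

## 4. The algorithms of $GSMVIP(T,g,\varphi)$ and membership in UEOPL

### 4.1 Canonical Points and Iterative Algorithms

We follow the path $R(u)=y$ as $y$ moves from $R(0)$ to $0$. Put

$$m=\kappa^{16},\qquad y_j=(1-j/m)R(0)\quad(0\le j\le m),$$

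so that $\|y_{j+1}-y_j\|\le\eta$.

Each equation $R(u)=y_j$ has many approximate solutions. A reduction to UniqueEOPL needs exactly one, and it must be recognizable without knowing the earlier ones. To select it, put

$$h=(n+1)\eta,\qquad L_i=i\eta(1,\dots,1)+h\mathbb Z^n\quad(0\le i\le n).$$

Call $z\in\mathbb G$ *centred for* $y$ if $\|N(z,y)-z\|_\infty\le h/2-\eta/4$.

**Algorithm 4.1** The input is $u\in\mathbb G$ and $y\in\{y_0,\dots,y_m\}$. The output, when it is defined, is denoted $C(u,y)$.

1. Check that $\{0,u\}$ is consistent and that $u$ is close to $y$.
2. Compute $x=N(u,y)$. For $0\le i\le n$, round $x$ coordinatewise to a nearest point $z_i\in L_i$, rounding ties down. Call $z_0,\dots,z_n$ the *candidates* of $(u,y)$.
3. Check that $\{0,u,z_0,\dots,z_n\}$ is consistent.
4. Return the first candidate that is centred for $y$.

If a check fails, $C(u,y)$ is undefined.

**Algorithm 4.2** Put $u_0=C(0,y_0)$ and $u_{j+1}=C(u_j,y_{j+1})$ for $0\le j<m$. Return $u_m$, or the first violation found.

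### 4.2 Analysis of the Algorithms

**Lemma 4.1** *Let $u$ be close to $y$.*

*(i) If Algorithm 4.1 finds no violation, then $C(u,y)$ is defined and $\|R(C(u,y))-y\|\le\kappa^3\eta/2$.*

*(ii) Suppose that $v$ is also close to $y$, and that $0,u,v$ and the candidates of $(u,y)$ and $(v,y)$ form a consistent set. Then $C(u,y)=C(v,y)$.*

**Proof:** (i) By (3.1), $\|u\|\le2\kappa^2(\kappa+1)$. Moreover,

$$\|z_i-x\|\le\sqrt n\,h/2\le\kappa^{3/2}\eta/2,\qquad\|z_i-u\|\le3\kappa^5\eta.$$

So all candidates lie in $\mathbb G$. By (H3) and Lemmas 3.1 and 3.2,

$$\|R(z_i)-y\|\le\|R(z_i)-R_u(z_i)\|+\|R_u(z_i)-R_u(x)\|\le18\kappa^{11}\eta^2+\kappa^{5/2}\eta\le\kappa^3\eta/2.$$

In particular, all candidates are close to $y$.

A real number is at distance more than $(h-\eta)/2$ from $i\eta+h\mathbb Z$ for at most one $i\in\{0,\dots,n\}$. There are $n$ coordinates and $n+1$ indices, so some $i$ has $\|z_i-x\|_\infty\le(h-\eta)/2$. Theorem 3.1 gives $\|N(z_i,y)-x\|\le\eta/8$. Hence $z_i$ is centred.

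(ii) Suppose that the $i$-th candidate $z$ of $(u,y)$ is centred. Theorem 3.1, applied to $z$ and $v$, gives

$$\|N(v,y)-z\|_\infty\le h/2-\eta/8.$$

So $z$ is also the $i$-th candidate of $(v,y)$. Being centred depends only on $z$ and $y$. By symmetry, the two lists have the same centred candidates in the same positions. ∎

**Theorem 4.1** *Algorithm 4.2 returns an answer after at most $\kappa^{16}+1$ calls to Algorithm 4.1, each of polynomial cost. In particular, GSMVIP is solvable in polynomial time when $\kappa$ is written in unary.*

**Proof:** The point $0$ is close to $y_0$. By Lemma 4.1(i) and induction, either a violation is found, or each $u_j$ lies in $\mathbb G$ with $\|R(u_j)-y_j\|\le\kappa^3\eta/2$. Such a point is close to $y_{j+1}$. Finally, $\|R(u_m)\|\le\kappa^{-12}$. ∎

**Theorem 4.2** *GSMVIP belongs to UEOPL. Instances without violations reduce to instances whose answers are all of type (U1).*

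**Proof:** Call $(j,u)$ *valid* if $C(u,y_j)=u$. For valid $(j,u)$, put

$$\mathsf S(j,u)=(j+1,C(u,y_{j+1})),\qquad\mathsf P(j,u)=(j-1,C(u,y_{j-1})),$$

whenever the new index lies in $[0,m]$ and $C$ is defined. In all other cases, $\mathsf S$ and $\mathsf P$ return their argument. Put $\mathsf V(j,u)=j$, and rename $x_0=(0,C(0,y_0))$ as the zero string. If a violation occurs in computing $x_0$ and $\mathsf S(x_0)$, we have an answer at once. Otherwise Lemma 4.1 shows that $x_0$ is valid and $\mathsf P(x_0)=x_0\ne\mathsf S(x_0)$.

Take an answer to this instance of UniqueEOPL. Collect all grid points examined in computing $x_0$, and in computing $\mathsf S$, $\mathsf P$, $\mathsf P\mathsf S$ and $\mathsf S\mathsf P$ at the one or two vertices of the answer. There are polynomially many. If they include a violation, return it. Otherwise Lemma 4.1 applies to all these computations, with two consequences.

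First, valid vertices $(j,u)$ and $(j,v)$ among them coincide, because $u=C(u,y_j)=C(v,y_j)=v$.

Second, let $(j,u)$ be a valid vertex of the answer with $j<m$. Then $u$ is close to $y_{j+1}$, and $u'=C(u,y_{j+1})$ is close to both $y_{j+1}$ and $y_j$. Hence

$$C(u',y_{j+1})=u',\qquad C(u',y_j)=C(u,y_j)=u.$$

This says that $\mathsf P\mathsf S(j,u)=(j,u)$. In the same way, $\mathsf S\mathsf P(j,u)=(j,u)$ if $j>0$.

Invalid vertices are fixed by $\mathsf S$ and $\mathsf P$, so they occur in no answer. Whenever $\mathsf S$ moves a vertex, it raises $\mathsf V$ by exactly one. This excludes (UV1) and the second alternative in (UV3). The two consequences above exclude the first alternative in (UV3), all of (UV2), and (U1) with $j<m$.

The answer is therefore a valid vertex $(m,u)$ of type (U1). It satisfies $\|R(u)\|\le\kappa^{-12}$. ∎

## 5. The gap functions and the hardness of $GSMVIP(T,g,\varphi)$ in the plane

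Fix integers $K,\ell\ge1$, and let $v_0,\dots,v_{2^K}$ be any sequence of *labels* in $\{0,\dots,2^\ell-1\}$. We are given $v_0$ and two oracles:

- $\mathrm{Ver}(i,b)$ tells whether $b=v_i$;
- $\mathrm{Succ}(i,v_i)$ returns $v_{i+1}$.

We construct a diffeomorphism that can be evaluated with a few oracle calls, and whose zero reveals $v_{2^K}$.

### 5.1 Construction of the Diffeomorphism

Put $Q=[-4,4]^2$ and

$$\rho=2^{-\ell-4},\qquad r_0=1,\qquad a_k=\rho r_k/4,\qquad w_k=\rho a_k,\qquad r_{k+1}=w_k/4.$$

For a label $b$, put $\sigma_b=2^{-\ell}b$ and $p_b=(1,\sigma_b)$. The squares $\rho Q$ and $p_b+\rho Q$, over all labels $b$, are pairwise disjoint and lie in $Q$.

Fix $k<K$, and write $a=a_k$, $w=w_k$ and $\theta=(1+a/4)^{-1}$. Let $\psi$ vanish on $(-\infty,-a]$. Let $\psi'$ be the continuous piecewise linear function that vanishes outside $[-a,3]$ and has the nodes

$$(-a,0),\ (-\tfrac{3a}4,\theta),\ (1-\tfrac{3a}4,\theta),\ (1-\tfrac a2,0),\ (2,0),\ (\tfrac52,-2),\ (3,0).$$

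Then $\psi=1$ on $[1-a/2,2]$, $\psi=0$ on $[3,\infty)$, and $\psi'\le\theta\le1-a/5$.

Let $\chi$ be the even function that equals $1$ on $[0,w/2]$ and $0$ on $[w,\infty)$, with $\chi(t)=1-3s^2+2s^3$ for $s=2t/w-1\in[0,1]$. Define

$$D_{k,b}(x,y)=(x,y)-\psi(x)\,\chi(y-\sigma_bx)\,p_b. \tag{5.1}$$

**Lemma 5.1** *The map $D=D_{k,b}$ is a $C^1$ diffeomorphism of the plane, equal to the identity outside $Q$, with the following properties.*

*(i) $\|D'\|$, $\|(D')^{-1}\|$ and the Lipschitz constant of $D'$ are at most $2^{O(K\ell)}$.*

*(ii) $D(p_b+z)=z$ whenever $\|z\|_\infty\le r_{k+1}$.*

*(iii) Suppose that $\|(x,y)\|_\infty>2a_k$. Then $D$ is the identity near $(x,y)$, unless $x\ge a_k$ and $b$ is the integer nearest to $2^\ell y/x$.*

**Proof:** The map $D$ is the identity outside the strip

$$\Sigma=\{-a\le x\le3,\ |y-\sigma_bx|\le w\}\subset Q.$$

It preserves every line of slope $\sigma_b$. Its derivative along such a line is $1-\psi'\chi\ge a/5$, and this number is also $\det D'$. So $D$ is a diffeomorphism.

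(i) The functions $\psi,\chi$, their derivatives and the Lipschitz constants of those derivatives are all $O(w^{-2})$, and $w^{-1}=2^{O(K\ell)}$. For $2\times2$ matrices, $\|(D')^{-1}\|=\|D'\|/|\det D'|$.

(ii) Let $z=(z_1,z_2)$. Then $|z_1|\le a/2$ and $|z_2-\sigma_bz_1|\le w/2$. So both cutoffs equal $1$ at $p_b+z$.

(iii) A point of $\Sigma$ with $x<a$ has $|x|\le a$ and $|y|\le a+w\le2a$. A point of $\Sigma$ with $x\ge a$ has $|2^\ell y/x-b|\le2^\ell w/a=1/16$. ∎

Property (iii) says that, away from a small square at the origin, a point can find out whether it is moved by making one call to Ver. Inside that square the label $b$ must be known. The recursion supplies it.

For $0\le k\le K$ and multiples $i$ of $2^k$ with $0\le i<2^K$, define maps $M_{k,i}$ as follows. Put $M_{0,i}=I$. With $b=v_{i+2^k}$, put

$$M_{k+1,i}=D_{k,b}\circ W,\qquad W(u)=\begin{cases}\rho\,M_{k,i}(u/\rho),&u\in\rho Q,\\ p_b+\rho\,M_{k,i+2^k}\big((u-p_b)/\rho\big),&u\in p_b+\rho Q,\\ u,&\text{otherwise.}\end{cases} \tag{5.2}$$

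**Lemma 5.2** *Each $M=M_{k,i}$ is a $C^1$ diffeomorphism equal to the identity outside $Q$. There is an absolute constant $c$ such that $\Lambda=2^{cK^2\ell}$ bounds $\|M'\|$, $\|(M')^{-1}\|$, the Lipschitz constant of $M'$, and $1/r_K$.*

**Proof:** By induction, $W$ is a $C^1$ diffeomorphism that maps each of its two squares onto itself. This gives the first assertion.

Let $B=2^{O(K\ell)}$ bound $1/\rho$ and the quantities in Lemma 5.1(i). At level $k$, let $\Lambda_k$ bound the Jacobians and their inverses, and let $\Gamma_k$ bound the Lipschitz constants of the Jacobians. By the chain rule, we may take $\Lambda_0=1$, $\Gamma_0=0$ and

$$\Lambda_{k+1}=B\Lambda_k,\qquad\Gamma_{k+1}=B\Lambda_k^2+B^2\Gamma_k.$$

Hence $\Lambda_k=B^k$ and $\Gamma_k\le kB^{2k}$. Finally, $r_K=(\rho^2/16)^K$. ∎

We put $g=M_{K,0}$. By Lemma 5.2, both $g$ and $g^{-1}$ are $\Lambda$-Lipschitz.

### 5.2 Evaluation of the Diffeomorphism

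**Algorithm 5.1** The procedure $\mathrm{Eval}(k,i,v_i,u)$ returns approximations to $M_{k,i}(u)$ and $M'_{k,i}(u)$. It may also return a label. It uses a rounding tolerance $\xi>0$.

At level $0$, return $u$, the identity matrix and the label $\mathrm{Succ}(i,v_i)$. At level $k+1$, proceed as follows.

1. Compute approximations $\tilde z=(x,y)$ to $W(u)$ and $\tilde Z$ to $W'(u)$, according to (5.2).
   - If $u\in\rho Q$, call $\mathrm{Eval}(k,i,v_i,u/\rho)$. Keep any label that it returns for step 2.
   - If $u\in p_{b'}+\rho Q$ and $\mathrm{Ver}(i+2^k,b')$ accepts, call $\mathrm{Eval}(k,i+2^k,b',(u-p_{b'})/\rho)$. Any label that it returns becomes the output label.
   - Otherwise put $\tilde z=u$ and $\tilde Z=I$.
2. Choose a map $D$.
   - If $\|\tilde z\|_\infty\le2a_k$ and a label $b'$ was kept, take $D=D_{k,b'}$.
   - If $\|\tilde z\|_\infty>2a_k$, $x\ge a_k$, and the integer $b'$ nearest to $2^\ell y/x$ is a label accepted by $\mathrm{Ver}(i+2^k,b')$, take $D=D_{k,b'}$.
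   - Otherwise take $D=I$.
3. Return $D(\tilde z)$ and $D'(\tilde z)\tilde Z$, each rounded with error at most $\xi$.

Only one branch of the recursion is followed. Whatever the oracles answer, the algorithm runs in polynomial time and makes at most $2K+1$ oracle calls. It calls Succ only on the initial pair $(0,v_0)$ or on a pair accepted by Ver.

**Lemma 5.3** *Let $0<\varepsilon\le r_K$ and $\xi=\varepsilon\,2^{-c'K^2\ell}$, where $c'$ is a sufficiently large absolute constant. With correct oracles, the following hold at every level $k$.*

*(i) Both outputs have error at most $\varepsilon$.*

*(ii) Any label returned is $v_{i+2^k}$, and it was obtained from a call of Succ at index $i+2^k-1$.*

*(iii) A label is returned whenever $\|M_{k,i}(u)\|_\infty\le r_k$.*

**Proof:** Let $e_k$ and $e_k'$ be defined by $e_0=e_0'=0$ and

$$e_{k+1}=Be_k+\xi,\qquad e'_{k+1}=Be'_k+B\Lambda e_k+\xi,$$

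with $B$ as in the proof of Lemma 5.2. For large $c'$, all these numbers are at most $\varepsilon$. We prove (ii) and (iii) by induction, together with the bounds $e_k$ and $e_k'$ for the errors in the value and the Jacobian. Level $0$ is clear.

Consider level $k+1$, and put $b=v_{i+2^k}$. Step 1 selects the correct case of (5.2). Hence $\|\tilde z-W(u)\|\le e_k\le2a_k$ and $\|\tilde Z-W'(u)\|\le e_k'$.

We claim that $D$ agrees with $D_{k,b}$ near $\tilde z$. If $\|\tilde z\|_\infty>2a_k$, this is Lemma 5.1(iii). Otherwise

$$\|W(u)\|_\infty\le4a_k=\rho r_k.$$

Since $W$ preserves $\rho Q$, we have $u\in\rho Q$ and $\|M_{k,i}(u/\rho)\|_\infty\le r_k$. By induction, the recursive call returned the label $b$. This proves the claim, and the chain rule now gives the error bounds $e_{k+1}$ and $e'_{k+1}$.

Assertion (ii) is inherited from the call at index $i+2^k$.

For (iii), suppose that $z=M_{k+1,i}(u)$ has $\|z\|_\infty\le r_{k+1}$. By Lemma 5.1(ii) and injectivity, $W(u)=p_b+z$. Since $r_{k+1}\le\rho r_k$, we have $u\in p_b+\rho Q$ and

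$$\big\|M_{k,i+2^k}\big((u-p_b)/\rho\big)\big\|_\infty\le r_k.$$

By induction, the recursive call returned a label, and this label is output. ∎

Now take $n=2$, $T=g$, $\varphi=0$ and $\kappa=\max\{100,4\Lambda^2\}$. Let the grid data be the outputs of Algorithm 5.1 with $\varepsilon=\eta^2$. The residual $R$ is then the computed value of $g$. Lemmas 5.2 and 5.3 give the following fact.

**Lemma 5.4** *With correct oracles this instance is regular, and $\|R(0)\|\le7$. If $\|R(u)\|\le\kappa^{-10}$, then the evaluation at $u$ obtains $v_{2^K}$ from Succ.*

**Proof:** We have $\|g(u)-g(v)\|^2\ge\Lambda^{-2}\|u-v\|^2\ge(4/\kappa)\|u-v\|^2$ and $\Lambda\le\kappa/4$. Also $g(0)\in Q$, and $\kappa^{-10}+\eta^2\le1/\Lambda\le r_K$. ∎

### 5.3 Hardness Analysis

**Theorem 5.1** *GSMVIP is UEOPL-hard for $n=2$, $T=g$, $\varphi=0$. Instances of UniqueEOPL whose answers are all of type (U1) reduce to regular instances.*

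**Proof:** Take an instance $\mathsf S,\mathsf P,\mathsf V$ as in Definition 2.1, and put $\ell=\max\{d,K+3\}$. Identify its vertices with labels, and reject all remaining labels. Put $v_0=0$ and implement the oracles as follows.

- $\mathrm{Ver}(i,x)$ accepts if $\mathsf V(x)\le i$ and, in addition, either $\mathsf P(\mathsf S(x))\ne x$ or $i<\mathsf V(\mathsf S(x))$.
- $\mathrm{Succ}(i,x)=\mathsf S(x)$ if $\mathsf P(\mathsf S(x))=x$ and $\mathsf V(\mathsf S(x))=i+1$. Otherwise $\mathrm{Succ}(i,x)=x$.

Algorithm 5.1 then yields a circuit of polynomial size. These oracles need not describe any sequence, so we must show that every answer to GSMVIP can still be used.

Run the evaluation at any two grid points $u,v$. Call a pair $(i,x)$ *seen* if it is $(0,0)$, was accepted by Ver, or was returned by Succ as the label for index $i$. Suppose that no seen label is an answer of type (U1) or (UV1), and that no two seen labels form an answer of type (UV3). We claim that every seen pair satisfies

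$$x\ne\mathsf S(x),\qquad\mathsf P(\mathsf S(x))=x,\qquad\mathsf V(x)\le i<\mathsf V(\mathsf S(x)). \tag{5.3}$$

For $(0,0)$ and for accepted pairs, this is immediate. Consider a call of Succ on a pair $(i,x)$ that satisfies (5.3). If $\mathsf V(\mathsf S(x))>i+1$, it returns $x$, and (5.3) holds at index $i+1$.

Otherwise it returns $y=\mathsf S(x)$, with $\mathsf V(y)=i+1$ and $\mathsf P(y)=x\ne y$. Since $y$ is not of type (U1), $\mathsf P(\mathsf S(y))=y$, and hence $\mathsf S(y)\ne y$. Since $y$ is not of type (UV1), $\mathsf V(\mathsf S(y))>i+1$. This proves the claim.

Condition (5.3) has three consequences.

- No seen pair is rejected by Ver.
- Each index has at most one seen label, since two would form an answer of type (UV3).
- No seen pair has index $2^K$, since $\mathsf V<2^K$.

Define $v_i$ to be the seen label at index $i$, if there is one. At every other index, choose a label that was not rejected there during the two runs. This is possible because the runs made at most $4K+2<2^\ell$ calls. The correct oracles for this sequence give the same answers as ours throughout both runs. So the two outputs are those of the regular instance built from this sequence.

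By Lemma 2.2, the pair $u,v$ is not a violation. By Lemma 5.4 and the third consequence, $\|R(u)\|>\kappa^{-10}$.

It follows that any answer to GSMVIP exposes an answer to UniqueEOPL among the seen labels, where it can be found in polynomial time. The same argument with $u=v=0$ either solves UniqueEOPL outright or confirms the input requirement $\|R(0)\|\le\kappa$.

Finally, suppose that all answers to UniqueEOPL are of type (U1). Following $\mathsf S$ from $0$ gives a path with increasing potential that ends at such an answer. Let $x\ne0$ be accepted at some index. There is no answer of type (UV2), so $\mathsf S(\mathsf P(x))=x$. Moreover $\mathsf P(x)\ne x$, since a vertex fixed by both $\mathsf S$ and $\mathsf P$ is never accepted. There is no answer of type (UV1), so $\mathsf P(x)$ has smaller potential than $x$ and is accepted at the index $\mathsf V(\mathsf P(x))$. By induction on the potential, $x$ lies on the path.

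Thus exactly one label is accepted at each index, and Succ follows these labels. The oracles are correct for a single sequence, and the instance is regular by Lemma 5.4. ∎

Theorems 4.2 and 5.1, with Lemma 2.2, prove the Main Theorem.

**Corollary 5.1** *Every regular instance of GSMVIP, in any dimension, reduces in polynomial time to a regular equation $g(u)=0$ in the plane. So does the linear complementarity problem with a P-matrix.*

**Proof:** Both problems reduce to the promise version of UniqueEOPL, by Theorem 4.2 and by [4] respectively. Apply Theorem 5.1. ∎

The construction also gives a lower bound that needs no complexity assumption.

**Corollary 5.2** *For infinitely many $\kappa$, a randomized algorithm that treats the grid data as a black box, and solves every regular planar instance with probability at least $1/2$, needs $2^{\Omega((\log\kappa)^{1/3})}$ evaluations.*

**Proof:** Take $\ell=K+3$, so that $\log\kappa=\Theta(K^3)$, and choose $v_1,\dots,v_{2^K}$ independently and uniformly. Simulate the algorithm by Algorithm 5.1, and evaluate once more at its output. By Lemma 5.4, success requires a call of Succ at index $2^K-1$.

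Suppose that fewer than $2^K$ oracle calls are made. The probability that Ver ever accepts a label not already known is at most $2^K/(2^\ell-2^K)=1/7$. If it never does, the known indices form an initial segment that grows by at most one with each call. Then Succ is never called at index $2^K-1$. So at least $2^K/(2K+1)-1$ evaluations are needed. ∎

**Remark 5.1** For the kernel $\frac12\|u-v\|^2$, the gap function and the $D$-gap function of [1] on the instances above are

$$G_\alpha(u)=\frac{\|g(u)\|^2}{2\alpha},\qquad D_{\alpha\beta}(u)=\frac12\Big(\frac1\alpha-\frac1\beta\Big)\|g(u)\|^2.$$

Both are continuously differentiable and give global error bounds. Since $g'$ is invertible everywhere, their only stationary point is the solution. Theorem 5.1 shows that minimizing them to a prescribed accuracy, written in binary, is nevertheless UEOPL-hard. On the other hand, a single evaluation of $g^{-1}$ solves these instances. So one step of Algorithm 5.2 of [1] can already contain the whole difficulty of the class.
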